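# Curvature-Dependent Limits of Neural Architectures with Multivariate Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parhi and Unser derived shallow networks with $(d-k)$-variate radial nonlinearities from regularizers built on the $k$-plane transform. They compared this family, which runs from radial basis functions to ridges, with the α-molecules. We examine how far the comparison holds for functions that jump across a curved hypersurface. The answer depends on the signature of the second fundamental form. For fractional Laplacians, we find the exact order of the regularization cost for positively curved interfaces, for nondegenerate quadrics, and for an open class of saddles, in every dimension $d\ge3$ and for every $k$. In $\mathbb R^3$ the classification is complete for analytic surfaces of nonzero curvature. On every nondegenerate saddle, every intermediate $k$ needs polynomially fewer neurons than any sum of univariate ridge functions, and than any polyharmonic radial basis expansion of integer order. For integer powers of the Laplacian, the least width at squared error $\varepsilon$ on a split quadric has order $\varepsilon^{-\max\{k,d-1-k\}}$ (up to logarithms if $d=3$). This is the curvelet rate when $k=(d-1)/2$. On a positively curved interface, no such network attains that rate, even with unrestricted weights.

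## 1. Introduction

Many supervised learning problems ask for a function that jumps across a hypersurface, such as the boundary between two classes. A regularized method fits this target with continuous functions. Its efficiency is measured by how large the regularizer must become, and by how many atoms must be used, to reach squared error $\varepsilon$. The second question is well understood for the classical multiscale systems. In the plane, wavelets and ridgelets are equally inefficient on a curved edge [2], and the gain appears between them, with curvelets [3]. The α-molecules [8] place all three in one family.

Parhi and Unser [15] constructed a family of regularizers that also connects isotropic atoms to ridges. For $0\le k<d$ and $m=d-k$, their representer theorem produces networks

$$g(x)=c(x)+\sum_{n=1}^N v_n\,\rho(A_nx-t_n),\qquad A_n\in\mathbb R^{m\times d},\quad A_nA_n^{\mathsf T}=I_m,\quad t_n\in\mathbb R^m, \tag{1.1}$$

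of width $N$ and regularization cost $\|v\|_1$. We work with their main example, the operator $\mathrm L=(-\Delta)^{\alpha/2}$ with $\alpha>m$. Then $c$ is a polynomial of degree less than $\alpha$, and $\rho$ is the $m$-variate Green's function of $\mathrm L$. It is a multiple of $|t|^{\alpha-m}$, with an extra factor $\log|t|$ if $\alpha-m$ is an even integer. The choice $\alpha=m+1$ gives the norm activation, which is equivalent to the ReLU when $m=1$.

Parhi and Unser liken this family to the α-molecules (whose α is unrelated to the order of $\mathrm L$). However, their theorem has the same form for all $k$. It does not say whether an intermediate $k$ can outperform both extremes on curved structure. There is reason for doubt, since each neuron is constant along entire $k$-planes, whereas a curvelet is localized. We show that such a gain exists, and we prove limits on its size.

### 1.1. Main Contributions and Road Map

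Suppose that the interface has $p$ positive and $q$ negative principal curvatures, with $p+q=d-1$. Our bounds are governed by

$$\nu=\min\{k,\ d-1-k,\ p,\ q\}. \tag{1.2}$$

This integer is positive exactly when the interface is a saddle and $1\le k\le d-2$, which is the range that is new in [15].

**Sharp Regularization Costs.** The least cost lies between $\varepsilon^{-(\alpha-1+k/2-\nu/2)}$ and $\varepsilon^{-(\alpha-1+k/2-\nu/6)}$, and both bounds are attained (Theorem 3.7). Thus the cost exponent detects the sign of the curvature if and only if $1\le k\le d-2$. For $k=1$, it measures the order of contact between the interface and straight lines.

**A Separation in Width.** A width of order $\varepsilon^{-(d-1-\nu/3)}$ always suffices (Theorem 3.8). Networks with univariate nonlinearities need width $\varepsilon^{-(d-1)}$, whatever their activation functions and weights. So do the radial basis expansions with $\alpha$ even. For instance, on any negatively curved surface in $\mathbb R^3$, the norm activation needs $O(\varepsilon^{-5/3})$ neurons when it has two inputs, but order $\varepsilon^{-2}$ when it has one or three.

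**Connections to Prior Work.** In Section 4, we show that the analogy with α-molecules holds for split quadrics and fails for positively curved interfaces. In Section 5, we compare our results with earlier work and credit the tools that we borrow. The technical proofs are in the appendices.

## 2. Mathematical Preliminaries and Notation

Throughout, $d\ge3$ and $\Omega\subset\mathbb R^d$ is bounded and open. The target is

$$f=a\,\mathbf 1_{\{\Phi>0\}},$$

where $a\in C_c^\infty(\mathbb R^d)$ and $\Phi$ is smooth on an open neighborhood of $\operatorname{supp}a$. We make three standing assumptions.

- The gradient $\nabla\Phi$ does not vanish on the *interface* $S=\{\Phi=0\}$.
- The restriction $\mathrm{II}$ of the Hessian of $\Phi$ to each tangent space of $S$ is nondegenerate, with signature $(p,q)$.
- There is a *jump point*, meaning a point $x_0\in S\cap\Omega$ with $a(x_0)\ne0$.

We write $\mathcal C_k(\varepsilon)$ and $\mathcal N_k(\varepsilon)$ for the infima of $\|v\|_1$ and of $N$, respectively, over all networks (1.1) with $\|f-g\|_{L^2(\Omega)}^2\le\varepsilon$. Estimates are for small $\varepsilon$. Implied constants may depend on $d,k,\alpha,\Omega$, and $f$.

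The *contact order* of a line $y+\mathbb Re$ at $y\in S$ is the order of vanishing of $s\mapsto\Phi(y+se)$ at $s=0$. We say that $S$ *carries lines of order $r$* if, near each of its points, it has a smooth unit tangent field $e$ whose lines have contact order at least $r$. If moreover $\Phi(y+se(y))=0$ for $|s|$ small, locally uniformly in $y$, then $S$ is *ruled*, and we take $r=\infty$.

### 2.1. The $k$-Plane Transform

Let $\Xi_k$ be the set of pairs $(A,t)$ allowed in (1.1). For a Schwartz function $\varphi$, let $\mathcal R_k\varphi(A,t)$ be its integral over the $k$-plane $\{Ax=t\}$. For an even profile $h$, Fubini's theorem gives

$$\langle h(A\cdot-t),\varphi\rangle=\big(h*\mathcal R_k\varphi(A,\cdot)\big)(t). \tag{2.1}$$

By the Fourier slice theorem [16], $\mathcal R_k\varphi(A,\cdot)$ has Fourier transform $\hat\varphi(A^{\mathsf T}\omega)$. Hence $\mathcal R_k$ intertwines radial Fourier multipliers in $d$ and in $m$ variables.

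For a tempered distribution $u$, define

$$\|u\|_X=\sup\{|\langle u,\varphi\rangle| : \varphi\in\mathcal S(\mathbb R^d),\ \|\mathcal R_k\varphi\|_\infty\le1\}.$$

This quantity is invariant under rigid motions and is subadditive over series and integrals. In particular, $\|h*u\|_X\le\|h\|_{L^1}\|u\|_X$ for Schwartz $h$. If $\|u\|_X<\infty$, the Hahn–Banach and Riesz theorems give a signed measure $\mu$ on $\Xi_k$ with

$$\|\mu\|=\|u\|_X,\qquad \langle u,\varphi\rangle=\int\mathcal R_k\varphi\,d\mu. \tag{2.2}$$

We never need $\mu$ to be unique.

Fix $0\le\zeta\in C_c^\infty((1/2,2))$ with $\sum_{\lambda\in2^{\mathbb Z}}\zeta(s/\lambda)^2=1$ for $s>0$. Let $\mathrm P_\lambda$ have symbol $\zeta(|\xi|/\lambda)$. For integers $J\ge0$,

$$\|\mathrm P_\lambda\partial^\gamma u\|_X\lesssim\lambda^{|\gamma|-J}\max_{|\beta|=J}\|\partial^\beta u\|_X, \tag{2.3}$$

$$\|\mathrm P_\lambda u\|_X\lesssim\lambda^{k-2J}\|\Delta^Ju\|_{L^1}. \tag{2.4}$$

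For (2.3), insert $1=|\xi|^{-2J}\sum_{|\beta|=J}\frac{J!}{\beta!}\xi^{2\beta}$ into the symbol and use the convolution bound. For (2.4), use polar coordinates to write the kernel with symbol $\zeta(|\xi|/\lambda)|\xi|^{-2J}$ as an average over $A$ of ridges $h(Ax)$. Here $\hat h(\omega)$ is a constant times $\zeta(|\omega|/\lambda)|\omega|^{k-2J}$, and (2.1) gives $\|h(A\cdot)\|_X\le\|h\|_{L^1}\lesssim\lambda^{k-2J}$.

### 2.2. Oscillatory Integrals

We use the following classical facts, in which all functions are smooth and $\tau>0$.

**Proposition 2.1** (see [20, Chapter VIII], [4], and [10, Appendix C.6]).

1. *Let $|\phi^{(j)}|\ge c>0$ on an interval $I$, with $j\ge1$. Then $|\{s\in I:|\phi(s)|\le\delta\}|\le C_j(\delta/c)^{1/j}$. If $j\ge2$ and $\chi\in C_c^\infty(I)$, then $|\int e^{i\tau\phi}\chi|\le C_j(c\tau)^{-1/j}\|\chi'\|_{L^1}$.*
2. *If $\mathfrak q$ is a nondegenerate quadratic form on $\mathbb R^j$ and $\chi\in C_c^\infty(\mathbb R^j)$, then $|\int e^{i\tau\mathfrak q}\chi|\le C_{\mathfrak q}\tau^{-j/2}\|\hat\chi\|_{L^1}$.*
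3. *Let $F(u,s)$ satisfy $\nabla_uF=0$ and $\det\nabla_u^2F\ne0$ at the origin, and let $u(s)$ be the nearby critical point in $u$. A local change of variables $u\mapsto z$, smooth in $(u,s)$, gives $F=\mathfrak q(z)+F(u(s),s)$ for a fixed nondegenerate quadratic form $\mathfrak q$.*
4. *A compactly supported smooth density on a hypersurface of nonzero Gaussian curvature in $\mathbb R^d$ has Fourier transform $O(|\xi|^{-(d-1)/2})$.*

## 3. Main Results

We first introduce two ways of measuring how closely $k$-planes can follow the interface. The first yields constructions, and the second yields lower bounds.

**Definition 3.1.**

1. The interface is *$\kappa$-flat* if, near each of its points, there are smooth, linearly independent tangent fields $e_1,\dots,e_k$ and exponents $w_1,\dots,w_k\in[0,1]$ with sum $\kappa$ such that the functions
$$u\mapsto\delta^{-1}\Phi\Big(y+\sum_{i=1}^k\delta^{w_i}u_ie_i(y)\Big)$$
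are bounded in every $C^J$ norm on a fixed neighborhood of $0\in\mathbb R^k$, uniformly in $y$ and $0<\delta\le1$.
2. The interface is *$\kappa$-curved at $x_0$* if $x_0$ has a neighborhood $U\subset\mathbb R^d$ such that $\|\mathcal R_k(\chi e^{i\tau\Phi})\|_\infty\le C_\chi\tau^{-\kappa}$ for all $\chi\in C_c^\infty(U)$ and $\tau\ge1$.

### 3.1. Contact with $k$-Planes

**Lemma 3.2.** *The interface is $(k/2-\nu/6)$-flat. If $\Phi$ is a quadratic polynomial, it is $(k-\nu)/2$-flat. If $k=1$ and it carries lines of order $r\in\{2,3,\dots,\infty\}$, it is $(1/r)$-flat.*

*Proof.* Choose a smooth local tangent frame in which $\mathrm{II}$ is diagonal with entries $\pm1$. Form $\nu$ disjoint pairs, each consisting of one positive and one negative frame vector, and let $e_1,\dots,e_\nu$ be their sums. Take $e_{\nu+1},\dots,e_k$ among the remaining frame vectors. This is possible because $k-\nu\le d-1-2\nu$. Taylor's formula gives

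$$\Phi\Big(y+\sum_is_ie_i(y)\Big)=\frac12\sum_{i>\nu}\pm s_i^2+\sum_{i,j,l}s_is_js_l\,R_{ijl}(y,s)$$

with smooth $R_{ijl}$. Set $w_i=1/3$ for $i\le\nu$ and $w_i=1/2$ otherwise. Every term then contains at least one full power of $\delta$, which proves the first claim.

If $\Phi$ is quadratic, the remainder vanishes and we may take $w_i=0$ for $i\le\nu$. For the last claim, $\Phi(y+se(y))=s^rR(y,s)$ with $R$ smooth, or it vanishes if $r=\infty$. Take $w_1=1/r$. ∎

**Lemma 3.3.** *At each $x_0\in S$, the interface is $(k-\nu)/2$-curved. If all lines through $x_0$ have contact order at most $3$, it is $(k/2-\nu/6)$-curved there. If $k=1$ and all these lines have contact order at most $r$, it is $(1/r)$-curved there.*

*Proof.* The exponent $0$ is trivial, so assume that $k\ge1$ and $r<\infty$. By compactness of the Grassmannian, it suffices to treat planes whose directions are close to a fixed subspace $V$, with a neighborhood $U$ that may depend on $V$. We parameterize these planes smoothly. If $V$ is not tangent to $S$ at $x_0$, integration by parts gives decay of every order. The last claim now follows from Proposition 2.1(1).

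If $V$ is tangent, write $V=V_1\oplus V_2$, where $V_2$ is the kernel of $\mathrm{II}|_V$, and put $j=\dim V_2$. Since $\mathrm{II}$ vanishes on $V_2$, we have $j\le\min\{p,q\}$. Moreover, $V_2$ lies both in $V$ and in its $\mathrm{II}$-orthogonal complement, whose dimension is $d-1-k$. Hence $j\le\nu$.

Apply Proposition 2.1(3) in the $V_1$ variables. The parameters are the $V_2$ variables $s$ and the plane itself. The phase becomes $\mathfrak q(z)+\Phi^*(s)$. By Proposition 2.1(2), the integral of the amplitude against $e^{i\tau\mathfrak q(z)}$ is uniformly $O(\tau^{-(k-j)/2})$, and so are its derivatives in $s$. This proves the first claim.

Under the hypothesis of the second claim, the odd function $e\mapsto\partial_e^3\Phi(x_0)$ has no zero on the unit sphere of $V_2$. Hence $j\le1$, and only $j=1$ remains to be treated. On the plane $x_0+V$, the mixed second derivatives vanish at $x_0$, so $u(s)=O(s^2)$. Therefore $(\Phi^*)'''(0)=\partial_e^3\Phi(x_0)\ne0$. The third derivative stays bounded away from zero for nearby planes and small $s$. Proposition 2.1(1) supplies a further factor $\tau^{-1/3}$, for a total exponent of $k/2-1/6\ge k/2-\nu/6$. ∎

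The next three theorems turn this geometry into bounds on networks. They are proved in Appendices A, B, and C, respectively.

**Theorem 3.4.** *Let $S$ be $\kappa$-flat, with $m+2\kappa\ge2$. Then there is a network (1.1) with $\|f-g\|_{L^2(\Omega)}^2\le\varepsilon$ and*

$$\|v\|_1\lesssim\varepsilon^{-(\alpha-1+\kappa)},\qquad N\lesssim\varepsilon^{-(m-1+2\kappa)}.$$

*If $m+2\kappa=2$, the bound on $N$ carries an extra factor $\log^2(1/\varepsilon)$.*

**Theorem 3.5.** *If $S$ is $\kappa$-curved at a jump point, then $\mathcal C_k(\varepsilon)\gtrsim\varepsilon^{-(\alpha-1+\kappa)}$.*

**Theorem 3.6.**

1. *Let $k\ge1$ and $g=c+\sum_{n=1}^Nh_n(A_n\cdot)$, with $\deg c<\alpha$, arbitrary $A_n\in\mathbb R^{m\times d}$, and arbitrary locally bounded Borel functions $h_n$. Then $\|f-g\|_{L^2(\Omega)}^2\gtrsim(N+1)^{-1/k}$.*
2. *Let $\alpha$ be an even integer. Then $\mathcal N_k(\varepsilon)\gtrsim\varepsilon^{-(d-1-k)}$. If $k\ge1$ and all lines through some jump point have contact order at most $r$, then $\mathcal N_k(\varepsilon)\gtrsim\varepsilon^{-(d-1-k+1/r)}$.*

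### 3.2. Cost and Width of Neural Architectures with Multivariate Nonlinearities

**Theorem 3.7 (cost).** *For all $0\le k<d$ and $\alpha>d-k$,*

$$\varepsilon^{-(\alpha-1+k/2-\nu/2)}\ \lesssim\ \mathcal C_k(\varepsilon)\ \lesssim\ \varepsilon^{-(\alpha-1+k/2-\nu/6)}.$$

1. *If all lines through some jump point have contact order at most $3$, the upper bound is the exact order.*
2. *If $\Phi$ is a quadratic polynomial, the lower bound is the exact order.*
3. *If $S$ carries lines of order $r\le\infty$, and no line through some jump point has higher contact order, then $\mathcal C_1(\varepsilon)\asymp\varepsilon^{-(\alpha-1+1/r)}$.*

**Theorem 3.8 (width).** *For all $0\le k<d$ and $\alpha>d-k$,*

$$\varepsilon^{-k}\ \lesssim\ \mathcal N_k(\varepsilon)\ \lesssim\ \varepsilon^{-(d-1-\nu/3)}.$$

1. *If $\alpha$ is even, then $\mathcal N_k(\varepsilon)\gtrsim\varepsilon^{-\max\{k,d-1-k\}}$.*
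2. *If $\Phi$ is a quadratic polynomial, then $\mathcal N_k(\varepsilon)\lesssim\varepsilon^{-(d-1-\nu)}$.*
3. *If $S$ carries lines of order $r\le\infty$, then $\mathcal N_1(\varepsilon)\lesssim\varepsilon^{-(d-2+2/r)}$.*

*When the bound in item 2 or 3 equals $\varepsilon^{-1}$, which requires $d=3$ and $k=1$, it carries an extra factor $\log^2(1/\varepsilon)$.*

*Proof of Theorems 3.7 and 3.8.* The upper bounds follow from Lemma 3.2 and Theorem 3.4. In the three cases of that lemma, $m+2\kappa$ equals $d-\nu/3$, $d-\nu$, and $d-1+2/r$. Each is at least $2$, because $d\ge3$ and $\nu\le(d-1)/2$. The lower bounds on the cost follow from Lemma 3.3 and Theorem 3.5. Those on the width follow from Theorem 3.6, the bound $\varepsilon^{-k}$ being trivial for $k=0$. ∎

#### 3.2.1. Discussion

The exponents have a geometric reading. A tangent segment stays within distance $\varepsilon$ of a sphere over a length $\varepsilon^{1/2}$. Along a null direction of $\mathrm{II}$, this length grows to at least $\varepsilon^{1/3}$, and along a ruling it is of order one. A tangent $k$-plane can be degenerate for $\mathrm{II}$ in at most $\nu$ independent directions. Points and tangent hyperplanes have no such direction, which is why the two extremes do not see the signature.

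Theorem 3.7 also describes the native spaces of [15], viewed as variation spaces. Appendix B bounds the pairing of one test function with every neuron, and this test function annihilates the polynomial terms. The lower bounds therefore hold for infinite-width networks too, with the total variation of any representing measure in place of $\|v\|_1$.

Some gaps remain. The widths are not determined for intermediate $k$ on positively curved interfaces or on general saddles. For interfaces outside items 1–3 of Theorem 3.7 with $\nu>0$, we only locate the cost exponent in an interval. Finally, Theorem 3.6(2) uses the locality of $\mathrm L$, and we have not proved it for other values of $\alpha$.

## 4. Observations and Examples

**Corollary 4.1 (surfaces in $\mathbb R^3$).** *Let $d=3$, let $\Phi$ be real analytic, and let $S$ be connected. Then $\mathcal N_2(\varepsilon)\asymp\varepsilon^{-2}$ and, for even $\alpha$, $\mathcal N_0(\varepsilon)\asymp\varepsilon^{-2}$. For bivariate neurons, exactly one row of the following table applies.*

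| Gaussian curvature | Example near $0$ | Exact order of $\mathcal C_1$ | Upper bound on $\mathcal N_1$ | Lower bound on $\mathcal N_1$ ($\alpha$ even) |
|---|---|---|---|---|
| positive | $x_3=x_1^2+x_2^2$ | $\varepsilon^{-(\alpha-1/2)}$ | $\varepsilon^{-2}$ | $\varepsilon^{-3/2}$ |
| negative, not ruled | $x_3=x_1x_2+x_1^3+x_2^3$ | $\varepsilon^{-(\alpha-2/3)}$ | $\varepsilon^{-5/3}$ | $\varepsilon^{-4/3}$ |
| negative, ruled | $x_3=x_1x_2$ | $\varepsilon^{-(\alpha-1)}$ | $\varepsilon^{-1}\log^2(1/\varepsilon)$ | $\varepsilon^{-1}$ |

*Proof.* By Theorems 3.6–3.8, it suffices to show that a negatively curved $S$ is ruled if every jump point has a line of contact order at least $4$. This is the classical theorem of Monge, Salmon, and Cayley, and we recall the argument.

Let $e_1,e_2$ be the two local unit null fields of $\mathrm{II}$, and put $F_i=\nabla^3\Phi(e_i,e_i,e_i)$. The function $(F_1F_2)^2$ is globally defined and analytic. It vanishes on an open set, and hence everywhere. Near each point, one $F_i$ therefore vanishes identically.

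Let $\gamma$ be an integral curve of the corresponding field. Differentiating $\nabla\Phi\cdot\gamma'=0$ shows that $\gamma''$ is tangent to $S$. Differentiating $\nabla^2\Phi(\gamma',\gamma')=0$ then gives $\mathrm{II}(\gamma',\gamma'')=0$. Thus $\gamma''$ is parallel to $\gamma'$, and $\gamma$ is straight. ∎

For $C^2$ interfaces, systems with parabolic scaling reach squared error $\varepsilon$ with $\varepsilon^{-(d-1)/2}$ terms, up to logarithms [3, 5, 9]. We call this the *curvelet rate*. We call a quadric *split* if $|p-q|\le1$.

**Corollary 4.2 (the reach of the α-molecule analogy).** *Let $\alpha>d-k$ be even.*

1. *For a split quadric and every $k$, we have $\mathcal N_k(\varepsilon)\asymp\varepsilon^{-\max\{k,d-1-k\}}$, up to a factor $\log^2(1/\varepsilon)$ if $(d,k)=(3,1)$. No nondegenerate interface has a smaller exponent.*
2. *If $\mathrm{II}$ is definite, then $\mathcal N_k(\varepsilon)\gtrsim\varepsilon^{-d/2}$ for every $k$. In particular, no $k$ attains the curvelet rate on the indicator of a ball contained in $\Omega$.*

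*Proof.* In item 1, $\nu=\min\{k,d-1-k\}$, so items 1 and 2 of Theorem 3.8 match. In item 2, all lines have contact order at most $2$. Use Theorem 3.6(1) when $k\ge d/2$ and Theorem 3.6(2) otherwise. ∎

**Higher-Order Contact.** For $3\le r\le d$, consider, near the origin, the graph

$$x_d=x_1^2-\sum_{i=2}^{d-1}x_i^2+\sum_{i=2}^{r-2}x_1^ix_i+x_1^r .$$

Its null directions at the origin are $(1,z_2,\dots,z_{d-1},0)$ with $|z|=1$. Their contact order is at most $r$, with equality exactly when $z_2=\dots=z_{r-2}=0$. These equations and $|z|^2=1$ have independent differentials at $z=(0,\dots,0,1)$. By the implicit function theorem, a small patch carries lines of order $r$. Both properties survive small smooth perturbations.

Hence each of the exponents $\alpha-1+1/r$, $3\le r\le d$, occurs for $k=1$ on an open set of interfaces. The case $r=3$ gives, in every dimension, an open set of saddles on which Theorem 3.7(1) applies for all $k$.

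## 5. Connections to Ridgelets, Ridge Approximation, and Variation Spaces

Donoho [6] introduced $k$-plane ridgelets to represent singularities along flat $k$-planes. Our interfaces are curved, and in general they contain no line. For planar α-curvelets with scaling parameter $\theta$, Schäfer [18] showed that thresholding on curved edges cannot improve on the squared error $N^{-1/\max\{\theta,1-\theta\}}$. Corollary 4.2(1) has the same shape, with $\theta=k/(d-1)$, but it concerns optimal networks rather than a fixed frame. The dependence on the signature has no planar counterpart.

The closest result to Theorem 3.6(1) is that of Geuchen, Salanevich, Schavemaker, and Voigtlaender [7]. They prove that sums of $N$ ridge functions of $d-k$ variables approximate Sobolev balls of order $s$ at the exact rate $N^{-s/k}$. Their hard function is allowed to depend on $N$, whereas our bound holds for each fixed target. For univariate ridges and radial targets, lower bounds of this kind go back to Oskolkov [14] and to Konovalov, Leviatan, and Maiorov [11]. The annihilation of ridge sums by homogeneous differential operators is classical [12].

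Siegel and Xu [19] give approximation rates on variation spaces, which are sharp for powers of the ReLU. Our targets lie outside the native spaces, and we measure how fast the seminorm must grow as they are approached. For $k=d-1$, this seminorm can be computed from the Radon transform, as Ongie et al. [13] do for radial examples. We claim no novelty for the cost exponents at the two extremes. To the best of our knowledge, the dependence on the signature and the resulting separation in width are new. Our construction uses Maurey's sampling argument [17]. Part (i) of Appendix A rests on the representation of smooth functions by half-space indicators, in the spirit of Barron [1].

## Appendix A. Proof of Theorem 3.4

The proof has four parts.

**Part (i): Functions Adapted to a Thin Box.** Let $\delta\le\ell_1,\dots,\ell_k\le1$ and $\ell_{k+1}=\dots=\ell_d=\delta$. Let $Tu=x_*+E\operatorname{diag}(\ell_1,\dots,\ell_d)u$, with $E$ and $E^{-1}$ bounded. Let $B$ range over a family of smooth functions that are supported in a fixed ball and bounded in every $C^J$ norm. We claim that

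$$\|\partial^\beta(B\circ T^{-1})\|_X\lesssim\delta^{m-|\beta|},\qquad|\beta|\ge1. \tag{A.1}$$

A first derivative of $B\circ T^{-1}$ equals $\delta^{-1}\tilde B\circ T^{-1}$, with $\tilde B$ in a family of the same kind. It therefore suffices to treat a single derivative along the $i$th column of $E$, which is $\ell_i^{-1}(\partial_iB)\circ T^{-1}$.

Choose a set $I$ of $k+1$ indices that contains $1,\dots,k$ and $i$. Write $u=(y,z)\in\mathbb R^I\times\mathbb R^{m-1}$, and let $\hat B$ be the Fourier transform in $y$. Fourier inversion in polar coordinates gives

$$B(y,z)=\int_{\mathbb S^k}F_{\theta,z}(\theta\cdot y)\,d\theta,\qquad F_{\theta,z}(s)=\frac{1}{2(2\pi)^{k+1}}\int_{\mathbb R}|\tau|^k\hat B(\tau\theta,z)e^{i\tau s}\,d\tau .$$

The functions $\tau\mapsto\tau|\tau|^k\hat B(\tau\theta,z)$ are bounded in $H^1(\mathbb R)$, so $\|F'_{\theta,z}\|_{L^1}\lesssim1$. Let $H_{\theta,s,z}$ be the $k$-plane $\{\theta\cdot y=s\}\times\{z\}$. For Schwartz $\varphi$,

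$$\langle\ell_i^{-1}(\partial_iB)\circ T^{-1},\varphi\rangle=\frac{|\det T|}{\ell_i}\iiint F'_{\theta,z}(s)\Big(\theta_i\int_{H_{\theta,s,z}}\varphi\circ T\Big)\,ds\,d\theta\,dz,$$

where $z$ ranges over a bounded set.

The projection of $H_{\theta,s,z}$ onto the coordinates in $I\setminus\{i\}$ has Jacobian $|\theta_i|$. Hence $T$ multiplies $k$-dimensional volume on this plane by at least a constant times $|\theta_i|\prod_{j\in I\setminus\{i\}}\ell_j$. The term in parentheses is thus $\lesssim\|\mathcal R_k\varphi\|_\infty/\prod_{j\in I\setminus\{i\}}\ell_j$. Since $\prod_{j\notin I}\ell_j=\delta^{m-1}$, this proves (A.1).

**Part (ii): Layers Around the Interface.** Fix a point of $S$ and move it to the origin. Flatness is preserved when $\Phi$ is multiplied by a smooth positive function. After a rotation, we may therefore assume that $\Phi(x)=x_d-\phi(x')$ near $0$. We claim that there is $R>0$ such that, for every smooth $\tilde a$ supported in $\{|x|\le R\}$ and every $\psi\in C_c^\infty(\mathbb R)$,

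$$\big\|\partial^\beta[\tilde a\,\psi(\Phi/\delta)]\big\|_X\lesssim\delta^{1-\kappa-|\beta|},\qquad|\beta|\ge1,\quad0<\delta\le1. \tag{A.2}$$

Complete $e_1,\dots,e_k$ to a smooth tangent frame $e_1(y),\dots,e_{d-1}(y)$ at $(y,\phi(y))$, for $y$ in a small ball $U'\subset\mathbb R^{d-1}$. Let $E'(y)$ be the invertible matrix formed by the first $d-1$ coordinates of these vectors. Put

$$\Lambda=\operatorname{diag}(\delta^{w_1},\dots,\delta^{w_k},\delta,\dots,\delta)\in\mathbb R^{(d-1)\times(d-1)},\qquad\det\Lambda=\delta^{\kappa+m-1}.$$

Take a smooth $b\ge0$ on $\mathbb R^{d-1}$ with integral $1$ and support in $\{|u'|\le R\}$. Define

$$b_y(x')=b\big(\Lambda^{-1}E'(y)^{-1}(x'-y)\big),\qquad W(x')=\frac1{\det\Lambda}\int_{U'}b_y(x')\,dy .$$

For $U'$ small, the map $(x',y)\mapsto(x',E'(y)^{-1}(x'-y))$ is a diffeomorphism from $U'\times U'$ onto a neighborhood of the origin. Write its inverse as $(x',z)\mapsto(x',Y(x',z))$. For $R$ small and $|x'|\le2R$,

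$$W(x')=\int b(u')\,|\det\partial_zY(x',\Lambda u')|\,du'.$$

Thus $W\gtrsim1$ there, and all derivatives of $W$ are bounded uniformly in $\delta$. By construction,

$$\tilde a\,\psi(\Phi/\delta)=\frac1{\det\Lambda}\int_{U'}\frac{\tilde a\,b_y}{W}\,\psi(\Phi/\delta)\,dy. \tag{A.3}$$

Let $e_d$ be the last coordinate vector, and set

$$T_yu=(y,\phi(y))+\sum_{i<d}\Lambda_{ii}u_ie_i(y)+\delta u_de_d .$$

Then $b_y\circ T_y=b(u')$ and $\Phi(T_yu)/\delta=u_d+\delta^{-1}\Phi(T_y(u',0))$. The last term is bounded in every $C^J$ norm on $\{|u'|\le R\}$. Indeed, when $u_{k+1}=\dots=u_{d-1}=0$, this is the definition of flatness. Those remaining variables are scaled by $\delta$, so the fundamental theorem of calculus gives the general case.

The integrand in (A.3) is therefore of the form $B\circ T_y^{-1}$ treated in Part (i). Dividing (A.1) by $\det\Lambda$ proves (A.2).

**Part (iii): Frequency Bands.** We show that

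$$\|\mathrm P_\lambda f\|_X\lesssim\lambda^{\kappa-1}\quad(\lambda\ge1),\qquad\|\mathrm P_\lambda f\|_X\lesssim1\quad(\lambda<1). \tag{A.4}$$

By (2.4), the second bound holds, and the first holds for functions in $C_c^\infty(\mathbb R^d)$. A partition of unity thus reduces us to the setting of Part (ii), with $\lambda\ge1$.

Let $J=k+2$, and let $H$ be the Heaviside function. Choose a smooth $H_0$ such that $H-H_0$ has compact support and is orthogonal to polynomials of degree less than $J$. Then $\psi=H_0(2\,\cdot)-H_0$ equals $\Psi^{(J)}$ for some $\Psi\in C_c^\infty(\mathbb R)$. Telescoping gives, in $L^1$,

$$f=aH_0(\Phi)+\sum_{\delta=1,\frac12,\frac14,\dots}f_\delta,\qquad f_\delta=a\,\psi(\Phi/\delta).$$

The first term is smooth and compactly supported. By (2.3) and (A.2),

$$\|\mathrm P_\lambda f_\delta\|_X\lesssim\lambda^{-J}\delta^{1-\kappa-J}.$$

On the other hand, $\partial_d\Phi=1$, so the Leibniz rule gives

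$$f_\delta=\delta^J\sum_{i=0}^J(-1)^{J-i}\binom Ji\partial_d^{\,i}\big[(\partial_d^{J-i}a)\Psi(\Phi/\delta)\big].$$

Using (2.3) and (A.2) with first derivatives on the right-hand side yields

$$\|\mathrm P_\lambda f_\delta\|_X\lesssim\lambda^{J-1}\delta^{J-\kappa}.$$

Sum the first estimate over $\delta\ge1/\lambda$ and the second over $\delta<1/\lambda$. Both sums are geometric and $O(\lambda^{\kappa-1})$, which proves (A.4).

**Part (iv): Sampling the Neurons.** Let $h_\lambda$ be the $m$-variate kernel with symbol $\zeta(|\omega|/\lambda)$, and let $\mu_\lambda$ represent $\mathrm P_\lambda f$ as in (2.2). By (2.1) and the Fourier slice theorem,

$$\mathrm P_\lambda^2f(x)=\int h_\lambda(Ax-t)\,d\mu_\lambda(A,t).$$

Now fix an integer $J>\alpha/2$, and put $\sigma(\omega)=\sum_{i=1}^m4\sin^2(\omega_i/2)$. Apply to $\rho$ the finite-difference operator with symbol $\sigma(\omega/\lambda)^J$, and call the result $\rho_\lambda$. It is a combination of $O(1)$ translates of $\rho$, with coefficients of size $O(1)$.

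At infinity, $\rho_\lambda(t)=O(|t|^{\alpha-m-2J}\log|t|)$, so $\rho_\lambda$ is integrable. Its Fourier transform is therefore the function $\sigma(\omega/\lambda)^J|\omega|^{-\alpha}$. By Plancherel's theorem and the boundedness of $\Omega$,

$$\|\rho_\lambda(A\cdot-t)\|_{L^2(\Omega)}\lesssim\|\rho_\lambda\|_{L^2(\mathbb R^m)}\lesssim\lambda^{m/2-\alpha}. \tag{A.5}$$

Since $\sigma>0$ on $\{1/2\le|\omega|\le2\}$, we have $h_\lambda=\rho_\lambda*\Theta_\lambda$, where

$$\hat\Theta_\lambda(\omega)=|\omega|^\alpha\zeta(|\omega|/\lambda)\,\sigma(\omega/\lambda)^{-J},\qquad\|\Theta_\lambda\|_{L^1}\lesssim\lambda^\alpha .$$

Set $V_\lambda=\lambda^{m/2+\kappa-1}$ for $\lambda\ge1$ and $V_\lambda=\lambda^{m/2}$ for $\lambda<1$. Convolving $\mu_\lambda$ with $\Theta_\lambda$ in $t$ and using (A.4), we obtain

$$\mathrm P_\lambda^2f(x)=\int\rho_\lambda(Ax-t)\,d\tilde\mu_\lambda(A,t),\qquad\|\tilde\mu_\lambda\|\lesssim\lambda^{\alpha-m/2}V_\lambda. \tag{A.6}$$

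Keep only the dyadic $\lambda\in[\varepsilon,1/\varepsilon]$. The bound $\|f(\cdot+z)-f\|_{L^2}^2\lesssim|z|$ implies that $\int_{|\xi|\ge s}|\hat f|^2\lesssim1/s$, and $\hat f$ is bounded. Hence $\|f-\sum_\lambda\mathrm P_\lambda^2f\|_{L^2}^2\lesssim\varepsilon$.

Put $V=\sum_\lambda V_\lambda$ and $N_\lambda=\lceil VV_\lambda/\varepsilon\rceil$. Replace each nonzero integral (A.6) by its unbiased empirical estimate from $N_\lambda$ independent samples of $|\tilde\mu_\lambda|/\|\tilde\mu_\lambda\|$, independently for each $\lambda$. By (A.5), the expected squared error in $L^2(\Omega)$ is

$$\lesssim\sum_\lambda V_\lambda^2/N_\lambda\le\varepsilon .$$

Some realization is thus a network with squared error $O(\varepsilon)$ and

$$\|v\|_1\lesssim\sum_\lambda\lambda^{\alpha-m/2}V_\lambda\lesssim\varepsilon^{-(\alpha-1+\kappa)},\qquad N\lesssim V^2/\varepsilon+\log(1/\varepsilon).$$

Finally, $V\lesssim\varepsilon^{-(m/2+\kappa-1)}$ if $m+2\kappa>2$, and $V\lesssim\log(1/\varepsilon)$ if $m+2\kappa=2$. Rescaling $\varepsilon$ by a constant completes the proof. ∎

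## Appendix B. Proof of Theorem 3.5

Let $U$ be the neighborhood of the jump point $x_0$ from Definition 3.1. Choose $0\le\chi\in C_c^\infty(U\cap\Omega)$ with $\chi(x_0)>0$, such that $\nabla\Phi\neq0$ and $a$ has constant sign on its support. Fix an integer $J>\alpha/2$. For large $\lambda$, define

$$\psi(s)=\int_0^\infty\zeta(\tau)\sin(\tau s)\,d\tau,\qquad\varphi=\chi\,\psi(\lambda\Phi).$$

Then $\psi$ is a Schwartz function with $\psi^{(2J-1)}(0)\ne0$. Moreover,

$$\Delta^J\varphi=\sum_{j=0}^{2J}\lambda^j\chi_j\,\psi^{(j)}(\lambda\Phi),\qquad\chi_{2J}=\chi|\nabla\Phi|^{2J},$$

where the smooth functions $\chi_j$ are supported in $\operatorname{supp}\chi$ and do not depend on $\lambda$. The coarea formula gives $\|\Delta^J\varphi\|_{L^2}\lesssim\lambda^{2J-1/2}$ and

$$\lim_{\lambda\to\infty}\lambda^{1-2J}\langle f,\Delta^J\varphi\rangle=-\psi^{(2J-1)}(0)\int_Sa\chi|\nabla\Phi|^{2J-1}\ne0. \tag{B.1}$$

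Each $\psi^{(j)}(\lambda\Phi)$ is a superposition, with bounded total mass, of the functions $e^{\pm i\tau\Phi}$ with $\lambda/2\le\tau\le2\lambda$. Put $G=\mathcal R_k\varphi(A,\cdot)\in C_c^\infty(\mathbb R^m)$, so that $\Delta^JG=\mathcal R_k(\Delta^J\varphi)(A,\cdot)$. Since $S$ is $\kappa$-curved, we have, uniformly in $A$,

$$\|G\|_\infty\lesssim\lambda^{-\kappa},\qquad\|\Delta^JG\|_\infty\lesssim\lambda^{2J-\kappa}.$$

By (2.1), the pairing of $\Delta^J\varphi$ with a neuron is $(\rho*\Delta^JG)(t)$. This function is integrable, by the decay of the derivatives of $\rho$, and its Fourier transform is $(-1)^J|\omega|^{2J-\alpha}\hat G(\omega)$. Splitting it into dyadic frequency bands gives

$$|\langle\rho(A\cdot-t),\Delta^J\varphi\rangle|\lesssim\sum_{s\in2^{\mathbb Z}}\min\big\{s^{2J-\alpha}\|G\|_\infty,\ s^{-\alpha}\|\Delta^JG\|_\infty\big\}\lesssim\lambda^{2J-\alpha-\kappa}. \tag{B.2}$$

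The function $\Delta^J\varphi$ annihilates the polynomial $c$. If a network has squared error at most $\varepsilon$, then (B.1), (B.2), and the Cauchy–Schwarz inequality give

$$\lambda^{2J-1}\lesssim\varepsilon^{1/2}\lambda^{2J-1/2}+\lambda^{2J-\alpha-\kappa}\|v\|_1 .$$

Take $\lambda=c_0/\varepsilon$, with $c_0$ so small that the first term on the right can be absorbed. Then $\|v\|_1\gtrsim\lambda^{\alpha-1+\kappa}$. ∎

## Appendix C. Proof of Theorem 3.6

Place a jump point at the origin, and let $B_s$ be the ball of radius $s$ around it.

**Part (i): Arbitrary Profiles.** We construct a contraction of $L^2$ that annihilates $g$, has a kernel with small support, and retains most of the high-frequency energy of $f$.

Let $D\ge\alpha$ be an integer. Let $\mathcal H$ be the space of real homogeneous polynomials of degree $D$ on $\mathbb R^d$, with the inner product of the uniform probability measure on $\mathbb S^{d-1}$. Its dimension is $\asymp D^{d-1}$. The polynomials that vanish on the row spaces of all the $A_n$ form a subspace of codimension $O(ND^{m-1})$. Take an orthonormal basis $(Q_j)$ of this subspace, and set

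$$Q=\frac1{\dim\mathcal H}\sum_jQ_j^2 .$$

By rotation invariance, the same expression for a full orthonormal basis of $\mathcal H$ equals $1$ on the sphere. Therefore

$$0\le Q\le1\ \text{ on }\mathbb S^{d-1},\qquad\int_{\mathbb S^{d-1}}(1-Q)\lesssim ND^{-k}. \tag{C.1}$$

For each $n$, the polynomial $Q$ lies in the ideal generated by the linear forms $\xi\mapsto e\cdot\xi$ with $e\in\ker A_n$. Also $2D>\deg c$. Hence $Q(\partial)g=0$ in the sense of distributions.

Fix $R>0$ with $B_{5R}\subset\Omega$. Choose a radial $\eta\in C_c^\infty(B_R)$ with $\hat\eta(0)=1$ and $0\le\hat\eta\le1$. Define

$$y(\xi)=1-\hat\eta(\xi/D),\qquad\Pi(\xi)=\sum_{j=D}^{2D}\binom{2D}j y(\xi)^j(1-y(\xi))^{2D-j}.$$

Thus $\Pi$ is the probability of at least $D$ successes in $2D$ independent trials with success probability $y$. Markov's inequality, applied to the successes and to the failures, gives

$$\Pi\le\min\{1,2y\}\lesssim\min\{1,|\xi|/D\}^2,\qquad1-\Pi\le2\hat\eta(\xi/D). \tag{C.2}$$

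Both $y$ and $1-y$ are Fourier transforms of measures supported in $B_{R/D}$. So is $y/|\xi|^2$, because the Newtonian potential of a radial measure of total mass zero vanishes outside any centered ball that contains its support. Each term of $\Pi/|\xi|^{2D}$ is a multiple of a product of $2D$ such factors. Hence $\Pi/|\xi|^{2D}$ is the Fourier transform of a measure supported in $B_{2R}$.

Write $f=\mathrm Tf+f_1+f_2$, where the three terms are obtained from $f$ by the symbols

$$Q(\xi/|\xi|)\,\Pi(\xi),\qquad\big(1-Q(\xi/|\xi|)\big)\Pi(\xi),\qquad1-\Pi(\xi).$$

Up to sign, $\mathrm T$ is $Q(\partial)$ composed with convolution by the measure just described. So $\mathrm Tg=0$, and on $B_{2R}$ we have $\mathrm Tf=\mathrm T[\mathbf 1_{B_{5R}}(f-g)]$. The symbol of $\mathrm T$ takes values in $[0,1]$, whence

$$\|\mathrm Tf\|_{L^2(B_{2R})}\le\|f-g\|_{L^2(\Omega)}. \tag{C.3}$$

Each first derivative of $f$ is a function of the same form as $f$ plus a smooth density on $S$. Iterating this observation and using Proposition 2.1(4) gives $|\hat f(\xi)|\lesssim|\xi|^{-(d+1)/2}$. By (C.1), (C.2), and polar coordinates,

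$$\|f_1\|_{L^2}^2\lesssim ND^{-k}\int_0^\infty\min\{1,s/D\}^4\,\frac{ds}{s^2}\lesssim ND^{-k-1},\qquad\|\nabla f_2\|_{L^2}^2\lesssim D. \tag{C.4}$$

Let $e$ be the unit normal to $S$ at the origin. Since $f$ jumps there, for small $s>0$ we have

$$s^{1/2}\lesssim\|f(\cdot+se)-f\|_{L^2(B_R)}\le2\|f-f_2\|_{L^2(B_{2R})}+s\|\nabla f_2\|_{L^2}.$$

Taking $s=c_0/D$ with $c_0$ small yields $\|f-f_2\|_{L^2(B_{2R})}\gtrsim D^{-1/2}$. Together with (C.3) and (C.4), this gives

$$\|f-g\|_{L^2(\Omega)}\ge D^{-1/2}\big(c_1-C_1(ND^{-k})^{1/2}\big),$$

with $c_1,C_1>0$ independent of $g$ and $D$. The choice $D=\lceil C_2(N+1)^{1/k}\rceil$, with $C_2$ large, proves item 1.

**Part (ii): Local Operators.** Let $\alpha$ be even. Then $\mathrm L$ is a differential operator, and a network (1.1) satisfies $\mathrm Lg=0$ away from its $N$ planes $\{A_nx=t_n\}$. Choose $\eta\in C_c^\infty(B_1)$ with $\int_{u_d>0}\mathrm L\eta\ne0$. This is possible because $\mathrm L\mathbf 1_{\{u_d>0\}}\ne0$.

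Let $U\subset\Omega$ be a small ball around the origin on which $|a|\gtrsim1$. For $y\in S\cap U$, let $O_y$ be an orthogonal map that sends the direction of $\nabla\Phi(y)$ to the last coordinate vector, and put

$$\varphi_y(x)=(\mathrm L\eta)\big(O_y(x-y)/\delta\big).$$

As $\delta\to0$, we have $\delta^{-d}\langle f,\varphi_y\rangle\to a(y)\int_{u_d>0}\mathrm L\eta$ uniformly in $y$. If the ball $y+B_\delta$ meets none of the planes, then $\langle g,\varphi_y\rangle=0$. In that case, for small $\delta$, the Cauchy–Schwarz inequality gives

$$\|f-g\|_{L^2(y+B_\delta)}^2\gtrsim\delta^d .$$

Choose $\asymp\delta^{1-d}$ points $y\in S$ such that the balls $y+B_{2\delta}$ are disjoint and contained in $U$. Take $\delta=C_0\varepsilon$ with $C_0$ large. If the squared error is at most $\varepsilon$, the planes must meet at least half of the balls $y+B_\delta$.

A $k$-plane $P$ that meets $y+B_\delta$ has volume $\gtrsim\delta^k$ inside $y+B_{2\delta}$. The number of balls that it meets is therefore

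$$\lesssim\delta^{-k}\operatorname{vol}_k\big(P\cap U\cap\{|\Phi|\le C\delta\}\big).$$

This volume is $O(1)$, so $N\gtrsim\delta^{-(d-1-k)}$.

Suppose finally that $k\ge1$ and that all lines through the origin have contact order at most $r<\infty$. By compactness of the sphere, we may shrink $U$ so that each unit vector $e$ admits an index $1\le j\le r$ with $|\partial_e^j\Phi|\gtrsim1$ on $U$. Foliate $P$ by parallel lines and apply Proposition 2.1(1) on each of them. The volume above is then $O(\delta^{1/r})$, and $N\gtrsim\delta^{-(d-1-k+1/r)}$. ∎
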